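# A Riccati Controller Is Within 13/12 of the Optimal Linear Distributionally Robust LQR with White Nominal Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite-horizon Distributionally Robust (DR) linear-quadratic control. The disturbances may be arbitrarily correlated in time, and their law lies in a Wasserstein-2 ball around a white nominal law (independent, identically distributed samples with zero mean and identity covariance). The optimal linear time-invariant (LTI) controller is in general non-rational. We prove that it is never much better than the classical central $H_\infty$ controller, which is static and comes from one Riccati equation. For every stabilizable plant with positive-definite weights and every radius, tuning the level of the central controller brings its worst-case cost within a factor $c_0$ of the LTI optimum, where $1.082<c_0\le 13/12$. For a Gaussian nominal law, the same factor holds against all causal controllers. For a general white nominal law, the factor against all causal controllers is less than $1.3$ and can approach $5/4$. The bound $c_0$ extends to every convex class of closed loops that has minimum-entropy controllers, including standard output feedback, and it is the best constant in that generality. For the LQR alone, the best constant against LTI controllers lies between $1.04$ and $c_0$.

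## I. Introduction

Controllers are designed for a model of their disturbances, and the model is rarely right. $H_2$ control trusts the model completely, while $H_\infty$ control discards it. DR control takes a middle course and minimizes the largest expected cost over a set of laws near the nominal one.

Hajar, Kargin, Malik and Hassibi [1] posed the infinite-horizon DR-LQR with a single Wasserstein-2 ball around the law of the whole disturbance trajectory. The adversary may then correlate the disturbances, and may perturb the present sample using knowledge of future nominal samples. They found the optimal LTI controller to be non-rational. For scalar disturbances, they computed it by a fixed-point iteration followed by rational approximation. A parallel theory exists for regret [2], [3].

There is a much older way to move between $H_2$ and $H_\infty$ control. The *central* $H_\infty$ controllers, one for each attenuation level, join the two designs. They minimize an entropy integral and are optimal for risk-sensitive and Kullback–Leibler robust control [4]–[7]. In general they are not optimal for the Wasserstein problem.

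The experiments in [1] report savings of about 20% over the two ends of this family. That leaves open the question on which the practical value of the non-rational theory depends: *how much can be saved over the best member of the family?*

### A. Contributions

Throughout, the nominal law is white, which is also the normalization used in [1].

*a) A Universal Bound.* The optimal LTI controller saves at most $1/13$, about 7.7%, over the best central controller. The bound does not depend on the plant, its dimensions or the radius. It covers vector disturbances and, under the standard regularity assumptions, output feedback (Theorem 4 and Corollary 5).

*b) Guarantees Against Nonlinear Controllers.* In the full-information LQR, the same bound holds against all causal controllers when the nominal law is Gaussian. For any white nominal law, a factor below $1.3$ holds (Theorem 6).

*c) Lower Bounds.* The constant $c_0$ is exactly the best one over convex classes of closed loops, as a decentralized example shows. For the LQR we prove lower bounds of $1.04$ against LTI controllers and $5/4$ against all causal controllers. The second example also shows that, for a non-Gaussian nominal law, the optimal LTI controller can cost 15% more than a simple nonlinear one (Theorem 8).

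*d) Comparison to Earlier Work.* Exact Riccati or semidefinite solutions are known for other adversaries. Doyle, Zhou, Glover and Bodenheimer [8] solve a mixed problem in which a bounded-power signal depends causally on white noise. Kim and Yang [9] obtain the $H_\infty$ Riccati equation from a stagewise Wasserstein penalty. Gramlich, Yan, Scherer and Ebenbauer [10] constrain the marginal law at each time. None of these is the ambiguity set of [1], although one of our two adversaries is the causal one of [8], [9].

For the ambiguity set of [1], Nylöf, Kuhn, Lygeros and Ferrari-Trecate [11] prove that affine policies are optimal over a finite horizon when the nominal law is Gaussian, among other cases. Hassibi and Kailath [12] compare the optimal mixed $H_2/H_\infty$ cost with that of the central solution through plant-dependent quantities. We know of no earlier plant-independent guarantee for the central controller in the Wasserstein problem.

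Our main proof adds a term of zero mean to a pointwise inequality. This device is familiar from sharp estimates for conjugate functions [13].

## II. Preliminaries and Problem Setup

### A. Notations

The Euclidean norm is $\|\cdot\|$ and the conjugate transpose is $Y^*$. For a bounded matrix function on the unit circle, we write
$$\operatorname{Tr}Y=\frac1{2\pi}\int_0^{2\pi}\operatorname{tr}Y(e^{j\omega})\,d\omega,\qquad \|Y\|_2^2=\operatorname{Tr}Y^*Y,$$
and $\|Y\|_\infty$ is the essential supremum of its largest singular value. The space $H_\infty$ consists of the bounded causal transfer matrices with real coefficients. The function
$$g(x)=\frac{x}{1-x},\qquad 0\le x<1,$$
and other scalar functions act on Hermitian matrices through their eigenvalues.

### B. Linear-Quadratic Control

Consider the plant
$$x_{t+1}=Ax_t+B_uu_t+B_ww_t,\qquad x_0=0,\tag{1}$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^d$ and $w_t\in\mathbb R^p$. We assume that $(A,B_u)$ is stabilizable and $B_w\ne0$. After rescaling positive-definite weights, the cost over $N$ steps is
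$$\operatorname{cost}_N=\sum_{t=0}^{N-1}\left(\|x_t\|^2+\|u_t\|^2\right).$$

A *causal controller* is a sequence of Borel maps $u_t=\pi_t(w_0,\dots,w_t)$. Private randomization cannot help, since the cost is convex in the controls. The stabilizing LTI controllers $u=Kw$ give the convex set of closed loops
$$\mathcal S_{\rm LQR}=\left\{T=\begin{bmatrix}X\\K\end{bmatrix}\in H_\infty:\ zX=AX+B_uK+B_w\right\}.$$
Each such $X$ is strictly causal. We put $\gamma_\infty=\inf_{T\in\mathcal S_{\rm LQR}}\|T\|_\infty^2$, which is positive.

### C. Distributionally Robust LQR Control

The nominal process $\xi=(\xi_t)_{t\in\mathbb Z}$ is *white*: its samples are independent and identically distributed, with zero mean and identity covariance. Fix $r>0$. The ambiguity set $\mathscr W_N$ contains the laws of all $w=(w_0,\dots,w_{N-1})$ that can be coupled with $\xi$ so that
$$\mathbb E\sum_{t<N}\|w_t-\xi_t\|^2\le r^2N.$$

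The next formula is due to [1], [2]. Appendix A gives a short proof that also covers discrete nominal laws.

**Lemma 1 (Worst-case cost).** *For a closed loop $T\in H_\infty$, the limit of $N^{-1}\sup_{\mathbb P\in\mathscr W_N}\mathbb E_{\mathbb P}\operatorname{cost}_N$ equals*
$$C(T,r):=\inf_{\gamma>\|T\|_\infty^2}\gamma\left[r^2+\operatorname{Tr}g(T^*T/\gamma)\right].\tag{2}$$

**Problem 1 (DR-LQR).** Approach the optimal values over LTI controllers and over all causal controllers,
$$C_\star(r)=\inf_{T\in\mathcal S_{\rm LQR}}C(T,r),\qquad V(r)=\liminf_{N\to\infty}\frac1N\inf_\pi\sup_{\mathbb P\in\mathscr W_N}\mathbb E_{\mathbb P}\operatorname{cost}_N .$$

Clearly $V(r)\le C_\star(r)$. The value $C_\star(r)$ is the subject of [1].

### D. The Central Controller

We use the classical full-information $H_\infty$ theorem [14], [15]. For every $\gamma>\gamma_\infty$, there is a unique $P\succ0$ with the following properties. Put
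$$\bar P=(P^{-1}+B_uB_u^\top)^{-1},\qquad \nabla=\gamma I-B_w^\top\bar PB_w,$$
$$H=\nabla^{-1}B_w^\top\bar PA,\qquad \Lambda=(I+B_u^\top PB_u)^{-1}B_u^\top P.$$
Then $\nabla\succ0$, the Riccati equation
$$P=I+A^\top\bar PA+H^\top\nabla H\tag{3}$$
holds, and both $(I-B_u\Lambda)A$ and $(I-B_u\Lambda)(A+B_wH)$ are Schur stable.

The *central controller* is the static law
$$u_t=-\Lambda(Ax_t+B_ww_t).\tag{4}$$
We write $T_\gamma$ for its closed loop and set
$$U(r)=\inf_{\gamma>\gamma_\infty}C(T_\gamma,r).$$

Let $d_t=\nabla^{1/2}(w_t-Hx_t)$. Completing squares with (3) shows that every trajectory of (1) satisfies
$$\begin{aligned}&\|x_t\|^2+\|u_t\|^2+x_{t+1}^\top Px_{t+1}-x_t^\top Px_t\\&\quad=\gamma\|w_t\|^2-\|d_t\|^2+\left\|(I+B_u^\top PB_u)^{1/2}\big(u_t+\Lambda(Ax_t+B_ww_t)\big)\right\|^2.\end{aligned}$$
Polarize this identity between an arbitrary trajectory and a primed trajectory that obeys (4). The last term drops out, leaving
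$$x_t^\top x_t'+u_t^\top u_t'+x_{t+1}^\top Px_{t+1}'-x_t^\top Px_t'=\gamma w_t^\top w_t'-d_t^\top d_t'.\tag{5}$$

For $\|T\|_\infty^2<\gamma$, define the *entropy*
$$I_\gamma(T)=-\operatorname{Tr}\log(I-T^*T/\gamma).$$
It is strictly convex, because $\det(I-Y^*Y)=\det\begin{bmatrix}I&Y\\Y^*&I\end{bmatrix}$. We recall the minimum-entropy property [5] in the form we need.

**Lemma 2 (Minimum entropy).** *Let $D$ be the transfer matrix from $w$ to $d$ under (4). Then $D,D^{-1}\in H_\infty$, $D(\infty)=\nabla^{1/2}$ and $\gamma I-T_\gamma^*T_\gamma=D^*D$. Moreover, $T_\gamma$ minimizes $I_\gamma$ over $\mathcal S_{\rm LQR}$.*

*Proof.* The state matrices of $D$ and $D^{-1}$ are the two stable matrices above. For $T\in\mathcal S_{\rm LQR}$, put $D_T=\nabla^{1/2}(I-HX)$. On the unit circle, (5) reads $T_\gamma^*T=\gamma I-D^*D_T$. Taking $T=T_\gamma$ gives the factorization. Subtracting the two identities gives
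$$(\gamma I-T_\gamma^*T_\gamma)^{-1}T_\gamma^*(T-T_\gamma)=I-D^{-1}D_T.$$
The right side is strictly causal, so its mean is zero. Twice the real part of $\operatorname{Tr}$ of the left side is the derivative of $I_\gamma$ at $T_\gamma$ in the direction $T-T_\gamma$. Convexity finishes the proof. ∎

## III. Main Theoretical Results

We first define the constant. We then prove the bound for convex classes of closed loops, and finally extend it to nonlinear controllers.

For $\delta\in[0,1)$, consider the inequality
$$g\big((1-\delta^2)s^2\big)\le g(t^2)+2(1+\delta)\frac{s(s-t)}{1-s^2},\qquad 0\le s,t<1.\tag{6}$$

**Lemma 3 (The constant $c_0$).** *Inequality (6) always holds when $t\ge s$. It holds for all $s,t$ exactly when $\delta\ge\delta_0$, for a number $\delta_0$ with $0.276<\delta_0\le1/\sqrt{13}$. Consequently,*
$$c_0:=\frac1{1-\delta_0^2}\quad\text{satisfies}\quad1.082<c_0\le\frac{13}{12}.$$

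The proof is in Appendix B.

Now let $\mathcal S$ be any nonempty convex set of bounded matrix functions of a fixed size on the unit circle. Define $C(T,r)$ by (2), and define $\gamma_\infty$ and $C_\star(r)$ with $\mathcal S$ in place of $\mathcal S_{\rm LQR}$.

We say that $\mathcal S$ *has central elements* if, for every $\gamma>\gamma_\infty$, the entropy $I_\gamma$ has a minimizer $T_\gamma$ on $\{T\in\mathcal S:\|T\|_\infty^2<\gamma\}$. We then define $U(r)$ as before.

**Theorem 4 (Near-optimality of central elements).** *If $\mathcal S$ is convex and has central elements, then for every $r>0$,*
$$C_\star(r)\le U(r)\le c_0\,C_\star(r).$$
*More precisely, for every $T\in\mathcal S$, every $\gamma>\|T\|_\infty^2$ and every $c\ge c_0$,*
$$\operatorname{Tr}g\!\left(\frac{T_\gamma^*T_\gamma}{c\gamma}\right)\le\operatorname{Tr}g\!\left(\frac{T^*T}{\gamma}\right).\tag{7}$$

*Proof.* Let $S$ and $Y$ be matrices of equal size and norm less than one, with decreasingly ordered singular values $s_i$ and $t_i$. The singular values of $S(I-S^*S)^{-1}$ are $s_i/(1-s_i^2)$, in the same order. Von Neumann's trace inequality therefore gives
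$$\operatorname{Re}\operatorname{tr}\left[(I-S^*S)^{-1}S^*Y\right]\le\sum_i\frac{s_it_i}{1-s_i^2}.$$
Summing (6) over $i$, with $\delta=\delta_0$, we obtain
$$\operatorname{tr}g(S^*S/c_0)\le\operatorname{tr}g(Y^*Y)+2(1+\delta_0)\operatorname{Re}\operatorname{tr}\left[(I-S^*S)^{-1}S^*(S-Y)\right].\tag{8}$$

Apply (8) at each frequency with $S=T_\gamma/\sqrt\gamma$ and $Y=T/\sqrt\gamma$, and integrate. The last term becomes $-(1+\delta_0)$ times the derivative of $I_\gamma$ at $T_\gamma$ in the direction $T-T_\gamma$. That derivative is nonnegative, because $\mathcal S$ is convex and $T_\gamma$ is a minimizer. This proves (7) for $c=c_0$, and larger $c$ follow by monotonicity.

Finally, evaluate (2) for $T_\gamma$ at the multiplier $c_0\gamma$:
$$C(T_\gamma,r)\le c_0\gamma\left[r^2+\operatorname{Tr}g\!\left(\frac{T_\gamma^*T_\gamma}{c_0\gamma}\right)\right]\le c_0\gamma\left[r^2+\operatorname{Tr}g\!\left(\frac{T^*T}{\gamma}\right)\right].$$
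Taking the infimum over $T$ and $\gamma$ proves the theorem. ∎

The proof designs the controller at level $\gamma$ but evaluates it at the larger multiplier $c_0\gamma$. This accommodates singular values of $T_\gamma$ close to $\sqrt\gamma$, which the entropy penalizes only logarithmically.

**Corollary 5 (Riccati controllers).** *Let the nominal law be white and let $r>0$.*

1. *For the plant (1), the static laws (4) satisfy $U(r)\le\frac{13}{12}C_\star(r)$.*
2. *Consider a stabilizable and detectable output-feedback plant of order $n$, with process and measurement noise stacked in $w$. Assume that the control channel has full column rank, the measurement channel has full row rank, and neither has invariant zeros on the unit circle. Then the same bound holds for its minimum-entropy controllers of order $n$, against all stabilizing LTI output-feedback controllers.*

*Proof.* Part 1 follows from Lemma 2 and Theorem 4. In part 2, the Youla parametrization makes the set of closed loops affine. Under the stated assumptions, for each $\gamma>\gamma_\infty$ the entropy is minimized by a controller of order $n$ given by two Riccati equations, and its closed loop satisfies $\|T_\gamma\|_\infty^2<\gamma$ [4], [16]. Theorem 4 applies. ∎

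**Remark 1.** At $r=1.5$, the example in [1] saves 22.8% over the $H_2$ controller and 19.2% over the $H_\infty$ controller. By Corollary 5, its saving over the best central controller cannot exceed $1/13$.

**Remark 2.** Theorem 4 uses neither causality nor a state-space model. It therefore applies to the affine sets that arise in DR regret-optimal control [2], [3], filtering, and convex decentralized control, whenever they have central elements. Constant matrix functions give the finite-horizon problem. There the entropy minimizer is the risk-sensitive controller of [6].

We next compare with all causal controllers. Define
$$c_1=\max_{\ell>0}\,(1+1/\ell)(1-e^{-\ell})\approx1.298 .$$

**Theorem 6 (All causal controllers).** *For the plant (1) and every $r>0$:*

1. *if the nominal law is white and Gaussian, then $U(r)\le c_0V(r)$;*
2. *for every white nominal law, $U(r)\le c_1V(r)$, and $c_1<1.3$.*

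*Proof.* From the central closed loop we construct a stationary disturbance, together with an auxiliary process that bounds from below the cost of every causal controller. The details are in Appendix C. ∎

## IV. Algorithm for Static Controller Synthesis

Inequality (7) reduces synthesis to a search over one number. Put
$$J(\gamma)=\gamma\left[r^2+\operatorname{Tr}g\!\left(\frac{12\,T_\gamma^*T_\gamma}{13\gamma}\right)\right].$$
The trace equals $\|T_\gamma\tilde D^{-1}\|_2^2$, where $\tilde D$ is the stable, stably invertible spectral factor of $\frac{13}{12}\gamma I-T_\gamma^*T_\gamma$. Evaluating it takes one bounded-real Riccati equation and one Lyapunov equation.

**Algorithm 1 (Central-Search).** The inputs are the plant (1), $r$, $\gamma_\infty$ and a tolerance $\eta>0$.

1. For $i=1,2,\dots$, set $\gamma_i=(1+\eta)^i\gamma_\infty$, solve (3) and evaluate $J(\gamma_i)$.
2. Stop when $\gamma_ir^2$ exceeds the smallest value of $J$ found so far.
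3. Return the law (4) at the level $\hat\gamma$ that gave this smallest value.

**Corollary 7 (A certified design).** *The output satisfies*
$$\tfrac{12}{13}\,C(T_{\hat\gamma},r)\le J(\hat\gamma)\le(1+\eta)\,C_\star(r).$$

*Proof.* The first inequality is (2) at the multiplier $13\hat\gamma/12$. Since $J(\gamma)\ge\gamma r^2$, the algorithm stops and returns the minimizer over the whole grid. Given $T$ and $\gamma'>\|T\|_\infty^2$, choose a grid point $\gamma\in[\gamma',(1+\eta)\gamma']$. By (7),
$$J(\gamma)\le(1+\eta)\gamma'\left[r^2+\operatorname{Tr}g(T^*T/\gamma')\right].$$
Now take the infimum over $T$ and $\gamma'$. ∎

## V. Worst-Case Examples

The next theorem limits how far the constants can be improved. Each part concerns the best level $\gamma$, so no rule for tuning the central controller avoids these losses.

**Theorem 8 (Lower bounds).**

1. *For every $c<c_0$, there are a radius and a convex class with central elements for which $U(r)>c\,C_\star(r)$. The class comes from a decentralized problem with a diagonal controller. Thus $c_0$ is the best constant in Theorem 4.*
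2. *There are a plant (1) with $n=p=2$, $d=1$ and a radius for which $U(r)>1.04\,C_\star(r)$.*
3. *For every $c<5/4$, there are a scalar plant (1), a radius, and a white nominal law whose samples take three values, for which $U(r)>c\,V(r)$. For these data, $C_\star(r)>\frac{12}{13}c\,V(r)$.*

The proofs are in Appendix D.

**Remark 3.** The competitor in part 2 is itself static. That part limits the central family; it does not show that controller memory is worth 4%.

**Remark 4.** In part 3, the ratio $C_\star/V$ can exceed any number below $15/13$. Thus, for non-Gaussian noise, a nonlinear controller can gain more over the LTI optimum than the LTI optimum can ever gain over the central family.

## VI. Future Work

We have not found the exact constants for the centralized LQR. They lie in $[1.04,c_0]$ against LTI controllers and in $[5/4,c_1]$ against all causal controllers with a general white nominal law. Our results also rely on the nominal covariance being the identity in the norm that defines the Wasserstein distance. It would be useful to know whether some low-order design has a comparable guarantee for a colored nominal spectrum.

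## Appendix A. Proof of the Worst-Case Cost Formula

*Proof of Lemma 1.* Fix $\gamma>\|T\|_\infty^2$ and write $G=g(T^*T/\gamma)$. Restrict a coupled pair $(w,\xi)$ to $[0,N)$ and extend it by zero. Maximizing over $w\in\ell_2$ gives
$$\|Tw\|^2-\gamma\|w-\xi\|^2\le\gamma\langle\xi,G\xi\rangle.$$
The right side has expectation $N\gamma\operatorname{Tr}G$, and $\operatorname{cost}_N\le\|Tw\|^2$. This proves the upper bound.

The expression minimized in (2) has derivative $r^2-\operatorname{Tr}G^2$ in $\gamma$. Choose a zero of this derivative if there is one. Otherwise the derivative is always positive, and we choose $\gamma$ close to $\|T\|_\infty^2$.

Let $w=(I+G)\xi+\zeta$, where $\zeta$ is an independent zero-mean stationary process of power $r^2-\operatorname{Tr}G^2$. Give $\zeta$ a bounded spectrum concentrated on frequencies and directions where $T$ nearly attains its norm. The first $N$ samples of $w$ then have a law in $\mathscr W_N$.

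The average cost converges to the power of $Tw$. The first term of $w$ contributes $\gamma\operatorname{Tr}(G+G^2)$ to this power. The second contributes arbitrarily close to $\|T\|_\infty^2(r^2-\operatorname{Tr}G^2)$. In either case the sum can be made arbitrarily close to $\gamma(r^2+\operatorname{Tr}G)$. ∎

## Appendix B. Proof of the Scalar Inequality

*Proof of Lemma 3.* Put $k=1+\delta$ and $\lambda=1-\delta^2$, so that $2k-\lambda=k^2$. The case $s=0$ is trivial. Otherwise set $b=t/s$. Then (6) is equivalent to
$$\lambda-b^2\le2k(1-b)\,Q,\qquad Q=\frac{(1-b^2s^2)(1-\lambda s^2)}{1-s^2}.\tag{9}$$

If $b\ge1$, then $0<Q\le1$, and (9) follows from
$$2k(1-b)-\lambda+b^2=(b-k)^2\ge0.$$
If $t<s$, the left side of (6) decreases in $\delta$ and the right side increases. So the set of $\delta$ for which (6) always holds is closed in $[0,1)$ and upward closed.

**The value $\delta=1/\sqrt{13}$ works.** Inequality (9) is immediate when $b=0$ or $\sqrt\lambda\le b<1$. In the remaining case, write $b=\cos\varphi$ and $\sqrt\lambda=\cos\varphi_0$, with $\varphi_0<\varphi<\pi/2$. With $e=1-s^2$, the Cauchy–Schwarz inequality gives
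$$Q=\frac{(\sin^2\varphi+e\cos^2\varphi)(e\cos^2\varphi_0+\sin^2\varphi_0)}{e}\ge\sin^2(\varphi+\varphi_0).$$
Also $\lambda-b^2=\sin(\varphi+\varphi_0)\sin(\varphi-\varphi_0)$. It therefore suffices to prove
$$2k(1-\cos\varphi)\ge\frac{\sin(\varphi-\varphi_0)}{\sin(\varphi+\varphi_0)}=\frac{q-1}{q+1},\qquad q=\frac{\tan\varphi}{\tan\varphi_0}>1.$$

Here $\cos^2\varphi=12/(12+q^2)$ and $2k>28/11$. So it suffices that
$$f(q):=(12+q^2)(17q+39)^2-9408(q+1)^2\ge0\qquad(q\ge1).$$
On this range, $f''(q)=3468q^2+7956q-8838>0$. Moreover, $f(7/4)>45$ and $f'(7/4)=121/16$. The tangent line at $7/4$ is thus positive for $q\ge1$, and so is $f$.

**The value $\delta=0.276$ fails.** At $s=0.925$ and $t=0.825$, the left side of (6) exceeds $3.772$, while the right side is less than $3.767$. ∎

## Appendix C. Proof of the Bound Against All Causal Controllers

*Proof of Theorem 6.*

**Step 1: A lower bound for every causal controller.** Fix $\gamma>\gamma_\infty$. Let $(w,w')$ be jointly stationary, zero-mean processes with finite variance. Let $(x',u')=T_\gamma w'$ and $d'=Dw'$ be the stationary responses of the central loop. Assume that
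$$d_t'\ \text{ is independent of }\ (w_i)_{i<t}.\tag{10}$$
We claim that every causal controller driven by $w$ satisfies
$$\mathbb E\operatorname{cost}_N\ge(N-1)\kappa-\mathbb E\|Px_0'\|^2,\tag{11}$$
where
$$\kappa=2\gamma\,\mathbb E\,w_0^\top w_0'-2\,\mathbb E\,w_0^\top\nabla^{1/2}d_0'-\mathbb E\left(\|x_0'\|^2+\|u_0'\|^2\right).$$

We may assume that the expected cost is finite. Use $\|a\|^2\ge2a^\top b-\|b\|^2$ with $a=(x_t,u_t)$ and $b=(x_t',u_t')$ for $t\le N-2$. Use it once more with $a=x_{N-1}$ and $b=Px_{N-1}'$. By (5) and $x_0=0$, the inner products sum to
$$\sum_{t\le N-2}\left(\gamma w_t^\top w_t'-d_t^\top d_t'\right).$$
The state $x_t$ is a function of $w_0,\dots,w_{t-1}$. Hence (10) gives $\mathbb E\,d_t^\top d_t'=\mathbb E\,w_t^\top\nabla^{1/2}d_t'$, which proves (11).

**Step 2: Two adversaries.** Put $\Omega=T_\gamma^*T_\gamma/\gamma$. We construct $(w,w')$ satisfying (10) and
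$$\kappa-\gamma\,\mathbb E\|w_0-\xi_0\|^2\ge\gamma\operatorname{Tr}g(\Omega/c),\tag{12}$$
with $c=c_0$ for a Gaussian nominal law and $c=c_1$ in general.

*Gaussian nominal law.* Let $k=1+\delta_0$. For $s\in[0,1)$, let $t\in[0,1)$ be the unique solution of
$$\frac{t}{(1-t^2)^2}=\frac{ks}{1-s^2},$$
and set $m(s^2)=1/(1-t^2)$. Using two-sided filters, define
$$w=m(\Omega)\xi,\qquad w'=k(I-\Omega)^{-1}m(\Omega)^{-1}\xi.$$

The cross-spectrum of $d'$ and $w$ is $kD(I-\Omega)^{-1}=k\gamma D^{-*}$. This function is anticausal, with constant term $k\gamma\nabla^{-1/2}$. So $d_t'$ is uncorrelated with the past of $w$, and (10) holds because the processes are jointly Gaussian. We also get $\mathbb E\,w_0^\top\nabla^{1/2}d_0'=k\gamma p$.

The left side of (12) is therefore
$$\gamma\operatorname{Tr}\left[2k\,g(\Omega)-k^2\Omega(I-\Omega)^{-2}m(\Omega)^{-2}-(m(\Omega)-I)^2\right].$$
At an eigenvalue $s^2$ of $\Omega$, the bracket equals
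$$2k\,g(s^2)-\frac{t^2+t^4}{(1-t^2)^2}=g(t^2)+2k\,\frac{s(s-t)}{1-s^2}.$$
Lemma 3 now gives (12).

*General white nominal law.* Take $w=w'=\gamma D^{-1}\nabla^{-1/2}\xi$. Then $w$ is a causal function of $\xi$ and $d_t'=\gamma\nabla^{-1/2}\xi_t$, so (10) holds. Furthermore,
$$\mathbb E\,w_0\xi_0^\top=\gamma\nabla^{-1},\qquad \mathbb E\left(\|x_0'\|^2+\|u_0'\|^2\right)=\gamma\,\mathbb E\|w_0\|^2-\gamma^2\operatorname{tr}\nabla^{-1}.$$
The left side of (12) is thus
$$\gamma\operatorname{tr}(\gamma\nabla^{-1}-I)\ge\gamma\log\det(\gamma\nabla^{-1})=-\gamma\operatorname{Tr}\log(I-\Omega).$$
The last equality is Jensen's formula for $\det D$, which is invertible in $H_\infty$.

With $\ell=-\log(1-x)$, the inequality $g(x/c)\le\ell$ is equivalent to $c\ge(1+1/\ell)(1-e^{-\ell})$. This gives (12) with $c=c_1$.

The maximizer defining $c_1$ is the positive root of $e^\ell=1+\ell+\ell^2$, which exceeds $1.78$. At this root, $c_1=1+\ell/(1+\ell+\ell^2)<1.3$.

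**Step 3: Levels below $\gamma_\infty$.** Let $0<\gamma'<\gamma_\infty$. We claim that, for all large $N$ and every causal controller, there are deterministic $w$ of arbitrarily large norm with $\operatorname{cost}_N\ge\gamma'\|w\|^2$.

Iterate the right side of (3) at level $\gamma'$, starting from $P_0=0$ with $\bar P_0=0$, for as long as $\nabla_i\succ0$.

Suppose that the iteration never stops. Completing squares then gives, for each $N$, a causal linear controller whose closed-loop matrix $(\mathbf T_{t,i})$ has squared norm at most $\gamma'$. The function
$$T^{(N)}(z)=\frac1N\sum_{0\le i\le t<N}\mathbf T_{t,i}\,z^{-(t-i)}$$
is a compression of this matrix at each point of the circle, so $\|T^{(N)}\|_\infty^2\le\gamma'$. Each of its coefficients satisfies the equation defining $\mathcal S_{\rm LQR}$ up to an error $O(1/N)$. A weak-* limit point therefore lies in $\mathcal S_{\rm LQR}$, which contradicts $\gamma'<\gamma_\infty$.

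So there is a first $i$ and a unit vector $e$ with $e^\top\nabla_ie\le0$. Play $w_0=\alpha e$, then $w_t=H_{i-t}x_t$ for $1\le t\le i$, and zero afterwards. Completing squares gives $\operatorname{cost}_{i+1}\ge\gamma'\|w\|^2$ against any controller. Letting $\alpha\to\infty$ proves the claim for $N\ge i+1$.

**Step 4: From a penalty to a radius.** Choose horizons $N\to\infty$ and controllers whose normalized worst-case costs $v_N$ converge to $V(r)$.

For each of these controllers, let $f_N(\rho)$ be the normalized worst-case cost when $r^2$ is replaced by $\rho\ge0$. Mixing couplings shows that $f_N$ is concave. It is also nonnegative, nondecreasing and finite at $r^2$. Hence it has a supergradient $\gamma_N\in[0,v_N/r^2]$ at $r^2$. For every square-integrable coupling, this means that
$$\mathbb E\operatorname{cost}_N-\gamma_N\,\mathbb E\sum_{t<N}\|w_t-\xi_t\|^2\le N(v_N-\gamma_Nr^2).\tag{13}$$

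Pass to a subsequence with $\gamma_N\to\bar\gamma$. For deterministic $w$, (13) bounds $\operatorname{cost}_N-\gamma_N\|w\|^2$ uniformly in $w$. Step 3 therefore implies $\bar\gamma\ge\gamma_\infty$.

Fix $\gamma>\bar\gamma$ and insert the adversary of Step 2 into (13). Since $\gamma_N\le\gamma$ for large $N$, (11) and (12) give
$$V(r)\ge\bar\gamma r^2+\gamma\operatorname{Tr}g(\Omega/c)\ge\frac{C(T_\gamma,r)}{c}-(\gamma-\bar\gamma)r^2.$$
The second inequality is (2) at the multiplier $c\gamma$. Use $C(T_\gamma,r)\ge U(r)$ and let $\gamma\downarrow\bar\gamma$ to conclude. ∎

## Appendix D. Proof of the Lower Bounds

Parts 1 and 2 of Theorem 8 use an uncontrolled channel
$$G_\varepsilon(z)=\frac{\varepsilon}{z-1+\varepsilon},\qquad\|G_\varepsilon\|_\infty=1,\qquad\|G_\varepsilon\|_2^2=\frac{\varepsilon}{2-\varepsilon}.$$
This channel forces $\gamma_\infty\ge1$. For fixed $\gamma>1$, its contribution to the expression in (2) vanishes as $\varepsilon\to0$.

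### 1. The constant $c_0$ is sharp

Fix $0<\delta<\delta_0$ and put $k=1+\delta$, $\lambda=1-\delta^2$. By Lemma 3, there are $0\le t<s<1$ with
$$g(\lambda s^2)>g(t^2)+2ke,\qquad e:=\frac{s(s-t)}{1-s^2}.\tag{14}$$

Take $m$ agents, and let $\Pi=\mathbf 1\mathbf 1^\top/m$. Define $\beta>0$ by $(m-1)\delta\,g(\beta^2)=e$. For large $m$ we have $\beta<s$, and $b_m:=(m-1)\beta^2$ tends to $b:=e/\delta$.

Agent $i$ observes its own disturbance and applies $K_i\in H_\infty$ to it. With $K=\operatorname{diag}(K_1,\dots,K_m)$, the closed loop is
$$T=\Big(s\Pi+\beta(I-\Pi)+\big[-(s-t)\Pi+\beta\delta(I-\Pi)\big]K\Big)\oplus G_\varepsilon.$$
This is an affine class with $\gamma_\infty=1$.

Averaging $K$ over frequency and over permutations of the agents cannot increase the entropy. The central element therefore has $K=\tau I$ for a real $\tau$. It exists because the entropy blows up at the ends of the feasible interval of $\tau$.

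For $K=\tau I$, the first block has the singular value $|s-\tau(s-t)|$ once and $\beta|1+\tau\delta|$ with multiplicity $m-1$. For every $\gamma>1$,
$$\frac{dI_\gamma}{d\tau}\Big|_{\tau=0}=2e\left[\frac{1-\beta^2}{\gamma-\beta^2}-\frac{1-s^2}{\gamma-s^2}\right]>0.$$
Thus every central element has $\tau<0$.

Choose $r=g(\lambda s^2)$. We use the elementary bounds
$$\gamma\left[r^2+g(\sigma^2/\gamma)\right]\ge\sigma^2(1+r)^2,\qquad\gamma\,g(\sigma^2/\gamma)\ge\sigma^2.$$
They show that the cost of $K=\tau I$ is at least
$$q_m(\tau)=(1+r)^2\big(s-\tau(s-t)\big)^2+b_m(1+\tau\delta)^2.$$

Let $q$ be the limit of $q_m$, and put $W=r^2+g(t^2)+k^2b$. The first elementary bound, at $\gamma=1$, gives $q(1)\le W$. From (14), $e=\delta b$ and $2k\delta+\lambda=k^2$, we get
$$\lambda q(0)=r^2+g(\lambda s^2)+\lambda b>W.$$
Hence $q_m(1)<q_m(0)$ for large $m$. By convexity, $q_m(\tau)\ge q_m(0)$ for all $\tau\le0$, so $U(r)\ge q_m(0)$ for every $\varepsilon$.

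Now evaluate (2) for $K=I$ at a multiplier $\gamma>1$. The result tends to $W$ as $\varepsilon\to0$, $m\to\infty$ and then $\gamma\downarrow1$. Thus $U(r)/C_\star(r)>1/\lambda$ for suitable $m$ and $\varepsilon$. Letting $\delta\uparrow\delta_0$ proves part 1. ∎

### 2. A scalar plant, and the factor 1.04

Let $a=1+\nu$ with $\nu>0$ small, and let $r^2=\rho\nu$. Consider
$$y_{t+1}=ay_t+u_t+hw_t,\qquad x_t=\varepsilon y_t.\tag{15}$$
In the state $x$, this is a plant of the form (1). Stabilization requires $K(a)=-h$, so $\gamma_\infty\ge h^2$.

In the coordinate $y$, the Riccati equation is
$$1=\frac{\varepsilon^2}{P}+\frac{a^2}{1+(1-h^2/\gamma)P}.$$
Its positive root exceeds $a^2-1$ and decreases in $\gamma$. As $\varepsilon\to0$, it tends to $(a^2-1)/(1-h^2/\gamma)$. The central law is $u=-\frac P{1+P}(ay+hw)$, with transfer function
$$K_P(z)=\frac{-hPz}{(1+P)z-a}.$$

For $\mu>\|K_P\|_\infty^2$, direct integration gives
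$$\mu\operatorname{Tr}g\!\left(\frac{|K_P|^2}{\mu}\right)=\frac{h^2P^2}{\sqrt{\big[(P-\nu)^2-h^2P^2/\mu\big]\big[(P+2+\nu)^2-h^2P^2/\mu\big]}}.\tag{16}$$

Put $\theta=\nu/(P-\nu)$, so that $\|K_P\|_\infty=h(1+\theta)$. Also put
$$\vartheta=(1+\nu)\theta+\frac\nu2,\qquad v=\sqrt{1-\frac{h^2(1+\theta)^2}{\mu}}.$$
The right side of (16) is at least $\nu h^2(1+\theta)^2/(2\vartheta v)$, and $1+\vartheta\le(1+\nu)(1+\theta)$. Dropping the state cost, we obtain
$$C(T_\gamma,r)\ge\frac{\nu h^2}{(1+\nu)^2}\inf_{0<v<1}\Phi(\vartheta,v),\qquad\Phi=(1+\vartheta)^2\left[\frac{\rho}{1-v^2}+\frac1{2\vartheta v}\right].\tag{17}$$
The function $\Phi$ is a convergent sum of monomials with positive coefficients. Hence $\log\Phi$ is convex in $(\log\vartheta,\log v)$.

For part 2, take $h=3/4$ and $\rho=400/21$. Append $G_\varepsilon$ as a second state, driven by a second disturbance. The Riccati equation decouples, and only levels $\gamma>1$ are feasible. Letting $\varepsilon\to0$ and then $\nu\to0$, every central controller has $\vartheta\ge7/25-o(1)$, uniformly in $\gamma$.

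At $(\vartheta,v)=(7/25,1/3)$, we have
$$\partial_v\Phi=0,\qquad\partial_\vartheta\Phi>0,\qquad h^2\Phi=\frac{864}{35}.$$
Convexity and (17) give $U(r)\ge(864/35-o(1))\nu$.

As a competitor, use the stabilizing law $K_P$ with $P=6\nu$, whose norm is $0.9$. Let $\varepsilon\to0$ and let the multiplier decrease to $1$. By (16), the resulting cost bound is
$$\left(\frac{400}{21}+\frac{81}{8\sqrt{4.75}}+o(1)\right)\nu<23.7\,\nu .$$
Since $864/35>1.04\times23.7$, part 2 follows. ∎

### 3. The factor 5/4

Use (15) alone, with $h^2=3/5$ and $\rho=9/2$. The point $(\vartheta,v)=(1/4,1/2)$ is stationary for $\Phi$, so it is a global minimum. There $h^2\Phi=75/8$. By (17),
$$U(r)\ge\frac{75\,\nu}{8(1+\nu)^2}.\tag{18}$$

Set
$$R=\nu^{-2},\qquad\varepsilon=\nu^4,\qquad L=\lceil1/\nu\rceil,\qquad M=\lceil\nu^{-1/2}\rceil.$$
Let $\xi_t=\pm R$ with probability $1/(2R^2)$ each, and let $\xi_t=0$ otherwise. This law is white.

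**The controller.** Divide time into blocks of length $L$. In each block, a detector outputs the point $\hat\xi_t\in\{0,\pm R\}$ nearest to $w_t$. Once it has produced $M$ nonzero outputs, it switches off and outputs zero until the block ends. Apply the causal law
$$u=K_\circ\hat\xi-h(w-\hat\xi),$$
where $K_\circ$ is $K_P$ with $P=a^2-1$.

The impulse response of $K_\circ$ is $k_i=-h(1-a^{-2})a^{-i}$. It has constant sign and satisfies
$$|k_i|\le2\nu a^{-i},\qquad\sum_i|k_i|\le2,\qquad\sum_ik_i^2\le2\nu h^2.$$
The state obeys $y_{t+1}=(ay_t+h\hat\xi_t)/a^2$. Hence $|y_t|\le R/\nu$, and the state cost is at most $\nu^2$ per step.

**False detections.** Consider any coupling with $\mathbb E\|w-\xi\|^2\le r^2N$, all norms being taken over $[0,N)$. Call a detection *false* if $\hat\xi_t\notin\{0,\xi_t\}$. At such a time $|w_t-\xi_t|\ge R/2$. The number $F$ of false detections therefore satisfies $R^2\,\mathbb EF\le4r^2N$.

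Split $\hat\xi=\xi'+\xi''$ into correct and false detections. Since $|\xi_t'|\le|\xi_t|$ and $\mathbb E|\xi_t|=1/R$,
$$\mathbb E\|K_\circ\xi'\|^2\le\mathbb E\big\|K_\circ|\xi|\big\|^2\le N\left(2\nu h^2+4/R^2\right).$$

Each block has at most $M$ detections, and $a^L\ge2$. So for every $t$, the sum of $|k_{t-i}|$ over detection times $i\le t$ is at most $6\nu M$. The Cauchy–Schwarz inequality then gives
$$\mathbb E\|K_\circ\xi''\|^2\le12\nu M\,R^2\,\mathbb EF\le48\nu M\,r^2N.$$

**The residual.** While the detector is on, $|w_t-\hat\xi_t|\le|w_t-\xi_t|$. Let $\xi'''$ be the restriction of $\xi$ to the times when it is off. Then
$$\|w-\hat\xi\|\le\|w-\xi\|+\|\xi'''\|.$$

Suppose a block has exactly one nonzero nominal sample, and that sample occurs while the detector is off. Then all $M$ detections in the block were false. Blocks with two or more nonzero samples contribute expected energy at most $L^2/R^2$ each. Hence
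$$\mathbb E\|\xi'''\|^2\le\frac{4r^2N}{M}+\left\lceil\frac NL\right\rceil\frac{L^2}{R^2}.$$

**Conclusion.** Combine these estimates by Minkowski's inequality, and let $N\to\infty$. As $\nu\to0$, we get
$$V(r)\le\left(h\sqrt{2\nu}+hr+o(\sqrt\nu)\right)^2=\left(\frac{15}2+o(1)\right)\nu .$$
Together with (18), this gives $U(r)/V(r)\ge5/4-o(1)$. The statement about $C_\star(r)$ follows from Corollary 5. ∎
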